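# Learning Latent k‑polytopes without proximate points, with tight bounds for Ad‑Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya and Kannan learn the well‑separated vertices of a Latent $k$‑polytope in $\mathbf R^d$, provided many latent points lie very near each vertex. We study how far this requirement can be relaxed when a latent point is a weighted average of independent, uniformly random vertices and the law of the weights is known. Fix a small constant separation.

For fixed weights, unknown sub‑Gaussian perturbations with variance of order $1/\log k$ can be tolerated if and only if the largest weight $\lambda$ stays bounded away from zero. In that case $d\cdot\mathrm{poly}(k)$ samples suffice.

For topic models with a non‑random largest weight $\lambda$, a vocabulary of size between $C\log k$ and $\mathrm{poly}(k)$, and documents of length a large constant times $\log k$, the sample complexity is $k^{\Theta(\log(2/\lambda))}$. For equal mixtures of $s$ topics it is $k^{\Theta(\log 2s)}$, even with infinitely long documents. For arbitrary random weights and logarithmic length, we find the exponent up to a constant factor and an additive $O(\log\log k)$. Our bounds concern samples, not running time.

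## 1. Introduction

Theorem 4.1 of Bhattacharyya & Kannan (2020) learns a latent polytope under three assumptions:

- Each vertex is separated from the hull of the others.
- The perturbations are sub‑Gaussian.
- A $\gamma$ fraction of the latent points lie within $O(\varepsilon^2)$ of each vertex.

The last is their Proximate assumption. In topic models it asks for nearly pure documents.

The assumption can fail badly for simple priors. Suppose topics have disjoint supports and each document is an equal mixture of $s$ random topics. A given topic receives half the weight with probability at most $2^sk^{-s/2}$, so waiting for nearly pure documents costs $k^{\Omega(s)}$ samples. The same happens if one topic gets weight $0.9$ and $s$ others share the rest. We ask whether this cost is real.

**Contributions.** When the law of the weights is known, the governing quantity is the largest weight, and it need not be near 1.

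- Under unknown sub‑Gaussian perturbations, any constant largest weight gives polynomial sample complexity if the weights are fixed. For random weights, a majority by a constant margin suffices (Theorem 3.1). If the largest weight tends to zero, the vertices are not identifiable at this noise level (Theorem 5.1).
- For Ad‑mixtures with a non‑random largest weight, we give matching bounds on the exponent of $k$ (Corollary 5.4). In the first example above, $k^{\Omega(s)}$ improves to $k^{O(\log 2s)}$, and no further.
- The main tool for Ad‑mixtures is a Moment Transfer Theorem (Theorem 4.2). It recovers $t$ moments of a bounded variable from $O(t)$ moments of a weighted average of its copies. The loss is $(2/\lambda)^{O(t)}$, where the usual recursion has an extra factor $t!$.

**Earlier work.** Bansal et al. (2014) use dominant topics, together with catchwords and nearly pure documents. Spectral methods for LDA (Anandkumar et al., 2012) need linearly independent topics. Almanza et al. (2018) and Do et al. (2025) reduce LDA to single‑topic mixtures. Nguyen & Ho (2026) obtain minimax rates for LDA without rank conditions, for fixed $k$ and at least $2k$ words per document. These three works use the Dirichlet law. Li et al. (2015) allow arbitrary mixing laws, at a cost exponential in their dimension.

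Our priors are the paintboxes of Kingman (1978). The moment formula in Lemma B.1 is classical; see Pitman (2018). Applying the Laplace transform to the functional equation in Lemma A.3 goes back to Linnik; see Kagan et al. (1973). Anderson et al. (2014) prove lower bounds for overcomplete ICA, and Regev & Vijayaraghavan (2017) use moment matching against separated Gaussian mixtures. We know of no earlier counterpart of Theorem 3.1 or Theorem 4.2.

## 2. Model and assumptions

Write $\|\cdot\|$ for the $\ell_1$ norm, $B$ for its unit ball and $CH$ for convex hull. The letters $c,C$ denote positive absolute constants. Let $k\ge3$ and $0<\varepsilon\le1$. The unknown vertices are $M_1,\dots,M_k\in B\subset\mathbf R^d$.

**Assumption 1 (Separation).** For every $\ell$, $\ \mathrm{Dist}(M_\ell,\ CH(M_{\ell'}:\ell'\ne\ell))\ge\varepsilon$.

**Assumption 2 (Known weights).** A *profile* is a sequence $w_1\ge w_2\ge\dots\ge0$ with sum 1. A latent point is
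$$P=\sum_j w_jM_{\ell_j}.$$
Here $w$ has a known law, and the $\ell_j$ are uniform on $[k]$, independent of each other and of $w$. We call each index $j$ a *slot*.

This class includes pure mixtures, equal mixtures of $s$ topics, and symmetric LDA (for which $w$ is Poisson–Dirichlet).

**Assumption 3 (Sub‑Gaussian perturbations).** A data point $A$ satisfies
$$E\big[e^{u\,v\cdot(A-P)}\mid P\big]\le e^{u^2/(2\beta)}\qquad\text{for all }u\in\mathbf R,\ v\in[-1,1]^d.$$
Nothing else is known about the perturbation.

Samples are i.i.d. A learner *succeeds* if, with probability at least $3/4$, it outputs $k$ points that can be matched one‑to‑one with the vertices to within $\varepsilon/4$.

## 3. Latent k‑polytopes without proximate points

**Theorem 3.1** *Let $\lambda>0$, and suppose Assumptions 1–3 hold together with one of the following:*

*(i) the profile is non‑random and $w_1\ge\lambda$;*

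*(ii) the profile is random and $w_1\ge\frac12+\lambda$ almost surely.*

*There is $H=H(\lambda,\varepsilon)$ such that, if $\beta\ge H\ln k$, some learner succeeds with $d\,k^{O(H)}$ samples. In case (i) one can take $H=\exp(C\varepsilon^{-4}\ln^2(2/\lambda))$.*

**Remark 3.1** *Bhattacharyya and Kannan need no prior, and their bound is far smaller when proximate points are plentiful. Theorem 3.1 is for the case where such points are too rare to be seen.*

## 4. Ad‑mixtures

Now the $M_\ell$ are probability vectors (topics), and a document consists of $m$ independent words drawn from $P$. Its frequency vector satisfies Assumption 3 with $\beta=m$, so Theorem 3.1 applies. Knowing the noise law permits much better exponents. Define
$$\lambda=\big(E\,w_1^{\ln k}\big)^{1/\ln k}.\tag{1}$$
If $w_1$ is non‑random, then $\lambda=w_1$.

**Theorem 4.1** *Suppose Assumptions 1 and 2 hold and $m\ge C\varepsilon^{-2}\ln k$.*

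*(a) If $w_1$ is non‑random (the other weights may be random), some learner succeeds with $d\,k^{C\varepsilon^{-2}\ln(2/\lambda)}$ documents.*

*(b) For any law of $w$, some learner succeeds with $d\,k^{C\varepsilon^{-2}\ln(2\ln k/(\varepsilon\lambda))}$ documents.*

Part (a) rests on a one‑dimensional statement.

**Theorem 4.2 (Moment Transfer Theorem)** *Let $X,\tilde X$ take values in $[-1,1]$, and let $w$ be a random profile with $w_1=\lambda$ almost surely. Put $S=\sum_jw_jX_j$ and $\tilde S=\sum_jw_j\tilde X_j$, using i.i.d. copies independent of $w$. Let $t\ge1$ be an integer. If*
$$|ES^i-E\tilde S^i|\le(\lambda/70)^{200t}\quad\text{for all }i\le200t,$$
*then $|EX^j-E\tilde X^j|\le e^{-t}$ for all $j\le t$.*

## 5. Lower bounds

Throughout this section $\varepsilon\le1/2000$, $k$ is sufficiently large, and $d\ge C\ln k$.

**Theorem 5.1** *Fix any law of $w$ with $w_1\le\lambda$ almost surely. If $\beta\le c\ln k/\lambda$, no learner succeeds on all instances satisfying Assumptions 1–3, whatever the number of samples.*

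Consider a fixed $\varepsilon$ and a sequence of non‑random profiles indexed by $k$. By Theorems 3.1 and 5.1, learning is possible at some $\beta=O(\log k)$ exactly when $w_1$ is bounded away from zero.

**Theorem 5.2** *Fix any law of $w$, and define $\lambda$ by (1). There is an integer $q\in[\frac17\ln k,\ln k]$ such that a learner that succeeds on all $\varepsilon$‑separated topic sets, from documents of $m$ words, needs at least*
$$\frac{\sqrt k}{2m}\,\max\Big\{1,\Big(\frac q{em\lambda}\Big)^{q}\Big\}$$
*documents.*

For equal weights, long documents do not help.

**Theorem 5.3** *Let $w=(1/s,\dots,1/s)$ with $s\ge1$. A learner that succeeds on all $\varepsilon$‑separated topic sets needs $k^{c\ln(2s)}$ samples, even if it sees the latent points exactly.*

**Corollary 5.4** *Fix $\varepsilon$, let $C\ln k\le d\le k^{O(1)}$, and let $m=\lceil H\ln k\rceil$ for a constant $H\ge C\varepsilon^{-2}$. The optimal number $n^*$ of documents satisfies*
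$$k^{\Omega(\ln(2/\lambda))}\le n^*\le k^{O(\ln(2/\lambda)+\ln\ln k)}.$$
*If $w_1$ is non‑random, then $n^*=k^{\Theta(\ln(2/\lambda))}$. For equal mixtures of $s$ topics, $n^*=k^{\Theta(\ln 2s)}$ for every $m\ge C\varepsilon^{-2}\ln k$, including $m=\infty$.*

We do not know whether the $\ln\ln k$ term is ever needed when $w_1$ is random.

## A. Sections 3 and 4: Intuition behind techniques

Compare the true vertices with another list $\tilde M_1,\dots,\tilde M_k\in B$ that fits the data. Tildes always refer to the second list. Fix $v\in[-1,1]^d$, and put
$$X=v\cdot M_{\ell_1},\qquad S=v\cdot P,\qquad h(v)=\max_\ell v\cdot M_\ell .$$
For $u>0$ define
$$\psi(u)=\frac1u\ln Ee^{uX},\qquad V(u)=\frac1u\ln Ee^{uS},\qquad\delta=\psi-\tilde\psi.$$
Both $\psi$ and $V$ are nondecreasing, with values in $[-1,1]$. Moreover,
$$h-\frac{\ln k}u\le\psi(u)\le h,\qquad V(u)=\frac1u\ln E_w\exp\Big(u\sum_jw_j\psi(uw_j)\Big).\tag{A.1}$$

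The data give approximate access to $V$, and we want $\psi$ at $u$ of order $\log k$. For a fixed profile, $V\approx\tilde V$ says that $\sum_jw_j\delta(uw_j)\approx0$.

One could try to solve this outward from $u=0$. Each step may multiply the error by $1/\lambda$, and when $w_2$ is close to $w_1$ the steps are arbitrarily short. Solving for Taylor coefficients instead loses a factorial, which is $k^{\log\log k}$ at order $\log k$.

Theorem 4.2 avoids both losses. The weights are positive, so terms can cancel only across a sign change of $\delta$. If the two lists really differ, $\delta$ has only $O(\log k)$ sign changes in the relevant range. We therefore pay the factor $1/\lambda$ only $O(\log k)$ times.

With unknown perturbations, $V$ is not known accurately enough for that argument. We then use that its error decays as $u\to0$ (case (i)), or that $V$ is bounded (case (ii)).

### A.1. Proofs for Section 3

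The first lemma is a support‑function version of the separating hyperplane argument of Bhattacharyya & Kannan (2020).

**Lemma A.1** *Suppose Assumption 1 holds and $|h(v)-\tilde h(v)|\le\varepsilon^2/64$ for all $v\in[-1,1]^d$. Then the two lists can be matched to within $\varepsilon/4$.*

**Proof:** Fix $\ell$. By duality, some $v_0\in[-1,1]^d$ has $v_0\cdot(M_\ell-M_{\ell'})\ge\varepsilon$ for all $\ell'\neq\ell$. For each $y\in[-1,1]^d$, the direction $v=v_0/2+\varepsilon y/8$ lies in the cube and is still maximized at $M_\ell$.

Let $\tilde M$ maximize $v_0$ over the second list. Then
$$\tfrac12v_0\cdot(\tilde M-M_\ell)\ge-\varepsilon^2/64,\qquad v\cdot(\tilde M-M_\ell)\le\varepsilon^2/64.$$
Subtracting gives $y\cdot(\tilde M-M_\ell)\le\varepsilon/4$ for every $y$, so $\|\tilde M-M_\ell\|\le\varepsilon/4$. The vertices are at least $\varepsilon$ apart, so different $\ell$ receive different points. ∎

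**Lemma A.2** *Suppose Assumptions 2 and 3 hold with $\beta\ge1$. From $d\,e^{O(\beta)}$ samples one can find a list which, with probability at least $3/4$, satisfies*
$$|V(u)-\tilde V(u)|\le\frac u{2\beta}+\beta^{-4}\qquad\text{for all }v\in[-1,1]^d,\ 0<u\le\beta.\tag{A.2}$$

**Proof:** Let $\Delta=(\beta^{-4}e^{-3\beta}/10)^2$. By the VC inequality, $O(d/\Delta^2)$ samples estimate all halfspace probabilities to within $\Delta/2$, with probability at least $3/4$. Choose any list and perturbation law satisfying Assumptions 2 and 3 that fit these estimates to within $\Delta/2$. The truth is one such choice.

Put $Y=v\cdot A$ and $G(y)=\Pr(Y>y)-\Pr(\tilde Y>y)$. Then $|G|\le\Delta$, and Chernoff's bound gives $|G(y)|\le e^{-\beta(|y|-1)_+^2/2}$. Using the geometric mean of these two bounds,
$$|Ee^{uY}-Ee^{u\tilde Y}|=u\Big|\int e^{uy}G(y)\,dy\Big|\le10u\sqrt\Delta\,e^{2\beta}.$$

Assumption 3 forces the perturbation to have conditional mean zero. Together with Jensen's inequality, it gives
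$$uV(u)\le\ln Ee^{uY}\le uV(u)+u^2/(2\beta),$$
and likewise for $\tilde Y$. In particular, both expectations are at least $e^{-\beta}$. Their logarithms thus differ by at most $10u\sqrt\Delta\,e^{3\beta}=u\beta^{-4}$, and (A.2) follows. ∎

**Intuition** For a fixed profile, (A.1) is a convolution in the variable $\ln u$. Its symbol may vanish, so we cannot simply divide by it. But the symbol is analytic and at least $\lambda$ on the positive axis, so it cannot be very small on average.

**Lemma A.3** *Let $w$ be a fixed profile with $w_1\ge\lambda$. Let $f:\mathbf R\to\mathbf R$ be bounded and 2‑Lipschitz, with $f(x)=O(e^x)$ as $x\to-\infty$. Suppose $g(x)=\sum_jw_jf(x+\ln w_j)$ satisfies $|g(x)|\le4\min\{1,e^{4x/5}\}$. Then for every $x$ and every $\sigma\in(0,1]$,*
$$|f(x)|\le2\sigma+\exp\big(x/2+C\sigma^{-2}\ln^2(2/\lambda)\big).$$

**Proof:** Omit zero weights. The transform $\hat f(z)=\int f(x)e^{-zx}dx$ is analytic for $0<\mathrm{Re}\,z<1$ and bounded on the strip $\frac14\le\mathrm{Re}\,z\le\frac34$. On that strip $|\hat g|\le C$, and
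$$\hat g(z)=w_1^z\,\zeta(z)\hat f(z),\qquad\text{where }\ \zeta(z)=\sum_jw_j(w_j/w_1)^z.$$

We have $|\zeta|\le1$ on the right half‑plane and $\zeta\ge\lambda$ on the positive axis. For $a\in\{\frac14,\frac34\}$ and $R>0$, the Poisson–Jensen inequality in $\mathrm{Re}\,z>a$, at the point $a+R$, gives
$$\ln\lambda\le\frac1\pi\int\frac R{R^2+y^2}\ln|\zeta(a+iy)|\,dy.$$
The integrand is nonpositive, so
$$\int_{-R}^R\ln\frac1{|\zeta(a+iy)|}\,dy\le2\pi R\ln\frac1\lambda.\tag{A.3}$$

Next apply the Poisson–Jensen inequality to $\hat f$ in the strip, at the point $\frac12+iy_0$. Harmonic measure has density $\mathrm{sech}(2\pi(y-y_0))$ on each boundary line. On those lines, $\ln|\hat f|\le\ln(C/\lambda)+\ln(1/|\zeta|)$. Use (A.3) on each range $n\le|y-y_0|<n+1$ and sum over $n$ to get
$$\ln|\hat f(\tfrac12+iy_0)|\le C(1+|y_0|)\ln(2/\lambda).$$

Let $f_\sigma$ be the convolution of $f$ with the $N(0,\sigma^2)$ density. Then $|f-f_\sigma|\le2\sigma$, and $f_\sigma$ has transform $\hat f(z)e^{\sigma^2z^2/2}$. Inverting along $\mathrm{Re}\,z=\frac12$ gives
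$$|f_\sigma(x)|\le e^{x/2}\int\exp\big(C(1+|y|)\ln(2/\lambda)-\sigma^2y^2/2\big)\,dy.$$
Completing the square proves the lemma. ∎

**Proof: (Of Theorem 3.1)** Decreasing $\beta$ preserves Assumption 3, so take $\beta=H\ln k$. Output the list from Lemma A.2, and put $\eta=\varepsilon^2/256$. By Lemma A.1, it suffices to show that (A.2) implies $|h-\tilde h|\le4\eta$ in each direction.

*Case (i).* Here $V(u)-\tilde V(u)=\sum_jw_j\delta(uw_j)$. Let $\delta_0=EX-E\tilde X$. Letting $u\to0$ in (A.2) gives $|\delta_0|\le\beta^{-4}$. Set $f(x)=\delta(\beta e^x)-\delta_0$.

The function $u\psi(u)$ has first derivative in $[-1,1]$ and second derivative in $[0,1]$. Hence $u\psi'(u)\in[0,2]$ and $\psi(u)-EX\in[0,u/2]$. It follows that $f$ is 2‑Lipschitz and $|f(x)|\le\min\{4,\beta e^x/2\}$.

The function $g$ of Lemma A.3 obeys the same bound on its size. For $x\le0$, (A.2) also gives $|g(x)|\le e^x/2+2\beta^{-4}$. Thus, for $x\le 0$,
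$$|g(x)|\le e^x/2+\min\{\beta e^x,2\beta^{-4}\}\le e^x/2+(\beta e^x)^{4/5}(2\beta^{-4})^{1/5}\le4e^{4x/5}.$$

Apply Lemma A.3 with $\sigma=\eta/2$ at the point where $\beta e^x=\ln k/\eta$. By (A.1),
$$|h-\tilde h|\le2\eta+\beta^{-4}+(H\eta)^{-1/2}\exp\big(C\eta^{-2}\ln^2(2/\lambda)\big).$$
The stated $H$ makes this at most $4\eta$.

*Case (ii).* Put $U=\lambda\eta\beta/2$. For large $H$, (A.2) gives $|V-\tilde V|\le\lambda\eta/2$ on $(0,U]$. Say that $\Pi(R,b)$ holds if
$$\psi(u)\le\tilde\psi(Ru)+b\quad\text{and}\quad\tilde\psi(u)\le\psi(Ru)+b\qquad\text{for all }0<u\le U/R.$$
Clearly $\Pi(2,2)$ holds. Let $N=\lceil5/(\lambda\eta)\rceil$. We claim that for $R\ge2$ and $b\ge\eta$, $\ \Pi(R,b)$ implies $\Pi(R^N,(1-\lambda)b)$.

Suppose not. By symmetry, we may assume $\tilde\psi(u_0)>\psi(R^Nu_0)+(1-\lambda)b$ for some $u_0\le U/R^N$. Take $u\in[u_0,R^{N-1}u_0]$. Since $Rw_1\ge1$, monotonicity gives
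$$\tilde\psi(Ruw_1)\ge\psi(uw_1)+(1-\lambda)b.$$
For $j\ge2$, $\ \Pi(R,b)$ gives $\tilde\psi(Ruw_j)\ge\psi(uw_j)-b$. Also $w_1(1-\lambda)-(1-w_1)\ge\lambda$, because $w_1\ge\frac12+\lambda$. So almost every profile satisfies
$$\sum_jw_j\tilde\psi(Ruw_j)\ge\sum_jw_j\psi(uw_j)+\lambda b.$$

By (A.1) and the power mean inequality, $\tilde V(Ru)\ge V(u)+\lambda b$. Hence $V(Ru)\ge V(u)+\lambda\eta/2$. Applying this $N$ times increases $V$ by more than 2, which is impossible. This proves the claim.

Iterating, $\Pi(R_*,\eta)$ holds for some $R_*$ depending only on $\lambda$ and $\eta$. Choose $H$ so that $U/R_*\ge\ln k/\eta$. Then $h\le\psi(U/R_*)+\eta\le\tilde h+2\eta$, and symmetrically. ∎

## B. Proofs for Section 4

**Proof: (Of Theorem 4.2)** Define $\psi,V,\delta$ as in Section A, and let
$$F(z)=Ee^{zX}-Ee^{z\tilde X}.$$
This function is entire, with $|F(z)|\le2e^{|z|}$. On the positive axis it has the sign of $\delta$.

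Suppose the conclusion fails at some $j\le t$. Since $t^j/j!\ge1$, Cauchy's estimate gives a point $z_0$ with $|z_0|=t$ and $|F(z_0)|\ge e^{-t}$. We derive a contradiction, using the bound
$$\sum_{i>n}y^i/i!\le y^n/n!\le(ey/n)^n\qquad(0\le y\le n/2).\tag{B.1}$$

*Step 1: $F$ has few zeros.* Apply Jensen's formula on the disc $|z-z_0|\le4t$. The concentric disc of radius $2t$ contains at most $\log_2(2e^{6t})\le10t$ zeros, and it contains $[0,t]$.

*Step 2: $F$ is not too small on $[0,\lambda^2t]$.* Let $T$ be the Taylor polynomial of $F$ of degree $n=60t$. For $\rho\le1$, (B.1) gives $|F-T|\le2(e\rho/60)^n$ on $|z|\le\rho t$.

By Bernstein's growth inequality, a polynomial of degree $n$ bounded by 1 on $[-1,1]$ is bounded by $(2|z|+1)^n$ at any complex $z$. After rescaling, $|T(z_0)|\le(7/\rho)^n\max_{[0,\rho t]}|T|$. Therefore
$$e^{-t}\le(7/\rho)^n\max_{[0,\rho t]}|F|+4(7e/60)^n.$$
The last term is below $e^{-t}/2$. Taking $\rho=\lambda^2$,
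$$\max_{[0,\lambda^2t]}|F|\ge(\lambda^2/8)^{60t}.\tag{B.2}$$

*Step 3: $V$ and $\tilde V$ are close.* Put $\Delta=(\lambda/70)^{200t}$. For $0<u\le\lambda t$, the hypothesis and (B.1) give
$$|Ee^{uS}-Ee^{u\tilde S}|\le\Delta ue^u+4u(e\lambda/200)^{200t}\le5e^t\Delta u.$$
Both expectations are at least $e^{-t}$. So on $(0,\lambda t]$,
$$|V-\tilde V|\le\theta:=5e^{2t}\Delta.$$

*Step 4: each sign change costs a factor $1/\lambda$.* Cut $(0,\lambda^2t]$ at the zeros of $F$ into consecutive intervals $I_1,\dots,I_N$. By Step 1, $N\le11t$. Let $b_i$ be the supremum of $|\delta|$ over $I_1\cup\dots\cup I_i$, with $b_0=0$.

Take $u\in I_i$, and assume by symmetry that $\delta\ge0$ on $I_i$. For $w_j>0$, the point $uw_j/\lambda$ is at most $u$. It thus lies in $I_i$ or in an earlier interval, so $\delta(uw_j/\lambda)\ge-b_{i-1}$. For $j=1$ the point is $u$ itself. Hence almost every profile satisfies
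$$\sum_jw_j\,\delta(uw_j/\lambda)\ge\lambda\delta(u)-b_{i-1}.$$

The right side does not depend on the profile. The formula for $V$ in (A.1) therefore gives
$$\theta\ge V(u/\lambda)-\tilde V(u/\lambda)\ge\lambda\delta(u)-b_{i-1}.$$
So $b_i\le(\theta+b_{i-1})/\lambda$, and $b_N\le N\theta\lambda^{-N}$. On $(0,\lambda^2t]$ we conclude that
$$|F(u)|\le ue^u|\delta(u)|\le55\,t^2e^{3t}\lambda^{189t}\,70^{-200t}.$$
This contradicts (B.2). ∎

When $w_1$ is random, the leading term in Step 4 no longer lands at a chosen point. We then fall back on the moment recursion.

**Lemma B.1** *Let $w$ have any law, and put $p_i=E\sum_jw_j^i$. Suppose the first $t$ moments of $S$ and $\tilde S$ agree to within $\Delta$. Then those of $X$ and $\tilde X$ agree to within $\Delta(2t)^t/p_t$.*

**Proof:** Assign $i$ items independently to slots, with probabilities $w$. This induces a random partition of the items, and
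$$ES^i=E\prod_{\text{blocks }Q}EX^{|Q|}.$$
There is a single block with probability $p_i$. The expected number of blocks of size $j$ is at most $\binom ijp_j$.

Put $e_j=|EX^j-E\tilde X^j|$. All moments lie in $[-1,1]$, so telescoping the products gives
$$p_ie_i\le\Delta+\sum_{1\le j<i}\binom ijp_je_j.$$
Since $\sum_{n\ge1}2^{-n}/n!<1$, induction yields $p_ie_i\le2^ii!\,\Delta$. Finally, $p_i\ge p_t$ for $i\le t$. ∎

**Proof: (Of Theorem 4.1)** Let $j=\lceil192\varepsilon^{-2}\ln2k\rceil$ and $t=2j$. Put $\Delta=(\lambda/70)^{200t}$ in case (a), and $\Delta=(\lambda/(2et))^t$ in case (b).

If a document begins with the words $a_1,\dots,a_i$, then $v_{a_1}\cdots v_{a_i}$ is an unbiased estimate of $E(v\cdot P)^i$. On the cube it is bounded by 1 and is $i$‑Lipschitz in $v$ for the sup norm. Apply Hoeffding's inequality on a net of the cube. With probability at least $3/4$, $O(d\Delta^{-2}\ln(t/\Delta))$ documents estimate these moments to within $\Delta/2$, for all $v$ and all $i\le200t$. This is within the claimed bounds. Output any $k$ topics that fit all the estimates to within $\Delta/2$.

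In every direction, the first $t$ moments of $X$ and $\tilde X$ then agree to within $e^{-t}$. In case (a) this is Theorem 4.2. In case (b) it is Lemma B.1, since $t\ge\ln k$ gives $p_t\ge Ew_1^t\ge\lambda^t$.

The polynomial $((2+x)/3)^j$ has nonnegative coefficients summing to 1, and it is at least $3^{-j}\ge e^{-t}$ on $[-1,1]$. Its means under $X$ and $\tilde X$ are therefore within a factor 2 of each other. Each mean is within a factor $k$ of the value at the corresponding largest atom. Hence $|h-\tilde h|\le3\ln(2k)/j\le\varepsilon^2/64$, and Lemma A.1 finishes the proof. ∎

## C. Proofs for Section 5

**Lemma C.1** *Let $R=\lceil20\ln k\rceil$. There are $x_1,\dots,x_k\in\{\pm1\}^R$, at pairwise Hamming distance at least $R/4$, such that*
$$\frac1k\sum_\ell\exp\Big(\frac{(v\cdot x_\ell)^2}{100R}\Big)\le3\qquad\text{for all }v\in[-1,1]^R.$$

**Proof:** Choose the vectors uniformly at random. The distance condition fails with probability at most $k^2e^{-R/8}=o(1)$.

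For fixed $v$, the summands have mean at most 2 and are bounded by $k^{1/4}$. By Hoeffding's inequality, the displayed bound fails for some $v\in\{\pm1\}^R$ with probability at most $2^Re^{-2\sqrt k}=o(1)$. Convexity extends it to the cube. ∎

**Proof: (Of Theorem 5.1)** Let $M_\ell=(x_\ell-\bar x)/(2R)$, where $\bar x$ is the average of the $x_\ell$. These points lie in $B$, and the directions $x_\ell$ show that they are $\frac14$‑separated. Let $\tilde M_\ell$ be the same vectors placed on $R$ other coordinates.

Some $M_\ell$ has norm at least $\frac18$, and so is at least that far from every $\tilde M_{\ell'}$. Thus no output is correct for both polytopes.

The variable $v\cdot M_{\ell_1}$ has mean zero and, by Lemma C.1, sub‑Gaussian norm $O(R^{-1/2})$. Since $\sum_jw_j^2\le\lambda$, we get $Ee^{u\,v\cdot P}\le e^{C\lambda u^2/R}$, and likewise for $\tilde P$. So for $\beta\le c\ln k/\lambda$, an independent latent point of either polytope is a valid perturbation for the other. In both cases the data have the law of $P+\tilde P$. ∎

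**Intuition** For Ad‑mixtures we hide one parity check of a binary code in the topics. A slot reveals the parity only if it emits many words. With exact latent points we need more: the parity of one codeword must be nearly unpredictable from the integer sum of $s$ codewords.

**The construction.** Let $r=\lfloor\frac13\log_2k\rfloor$. Take a uniformly random binary matrix with $r$ columns and $\lceil r/100\rceil+1$ rows. Let $D$ be its row space, $z$ its last row, and $D_0$ the span of the other rows. Put $\mathcal C=D_0^\perp$. With probability $1-o(1)$, both of the following hold:

- Every nontrivial combination of rows has weight above $r/3$. There are at most $2^{r/50}$ combinations, and each fails with probability at most $e^{-r/18}$.
- Every nonzero word of $\mathcal C$ has weight above $r/2000$. There are at most $2^{0.007r}$ lighter nonzero words, and each lies in $\mathcal C$ with probability at most $2^{-r/100}$.

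Fix such a matrix. For $b=0,1$, let $\mathcal C_b=\{c\in\mathcal C:z\cdot c=b\}$. Let $\mu$ and $\mu_b$ be the uniform measures on $\mathcal C$ and $\mathcal C_b$, viewed as subsets of $\mathbf Z^r$. Let $\sigma_0$ and $\sigma_1$ give masses $(\frac12,\frac12)$ and $(\frac12,-\frac12)$ to the integers $0,1$. Fourier inversion gives
$$\mu=\sum_{y\in D_0}\bigotimes_i\sigma_{y_i},\qquad\omega:=\frac{\mu_0-\mu_1}2=\sum_{y\in D\setminus D_0}\bigotimes_i\sigma_{y_i}.\tag{C.1}$$
Since $\sigma_1$ has total mass zero, $\mu_0$ and $\mu_1$ agree on every set of at most $r/3$ coordinates.

Encode a string $c$ as the uniform distribution on the words $(i,c_i)$. For $c\in\mathcal C$ and a *tag* $a\in[k]$, the topic $(c,a)$ is the average of the encodings of $c$ and $x_a$, on disjoint vocabularies. This uses $O(\log k)$ words. The vector that is $+1$ on a topic's support and $-1$ elsewhere separates it from all other such topics by at least $1/2000$.

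Topic set $b$ consists of exactly $k$ topics:

- the topics $(c,1)$ with $c\in\mathcal C_b$;
- all topics $(c,a)$ with $c\in\mathcal C$, for as many further tags $a$ as fit (call these tags *full*);
- fewer than $|\mathcal C|$ leftover topics $(0,a)$, each with its own tag.

The tag of a random topic has the same law in both sets. It is full except with probability at most $k^{-1/2}$.

No output is correct for both sets. So if their one‑sample distributions are at total variation distance $\tau$, a successful learner needs at least $1/(2\tau)$ samples.

**Proof: (Of Theorem 5.2)** Let $q=\lfloor r/3\rfloor$. Condition on which slot emits each word, and on the tags of the slots. The slots are then independent. A slot's words have the same law in both models unless it has tag 1 and emits more than $q$ words.

The expected number of slots that emit more than $q$ words is at most $m$. It is also at most
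$$\binom m{q+1}E\sum_jw_j^{q+1}\le m\,(em/q)^q\,Ew_1^q\le m\,(em\lambda/q)^q,$$
where we used $q\le\ln k$. Hence $\tau\le k^{-1/2}m\min\{1,(em\lambda/q)^q\}$. ∎

**Lemma C.2** *For every integer $s\ge2$, $\ \|\omega*\mu^{*(s-1)}\|\le s^{-r/60}$, where convolution is over $\mathbf Z^r$.*

**Proof:** First consider one coordinate. Let $\xi$ be uniform on $\{0,1\}^s$. Let $\chi$ be the average of the $\binom sn$ parity characters of degree $n$, which are orthonormal. By symmetry, $\sigma_1^{*n}*\sigma_0^{*(s-n)}$ gives mass $E[\chi(\xi)\mathbf 1_{|\xi|=j}]$ to the integer $j$. Its norm is therefore at most $E|\chi|\le\binom sn^{-1/2}$.

Expanding by (C.1),
$$\|\omega*\mu^{*(s-1)}\|\le\sum_{y^1\in D\setminus D_0}\ \sum_{y^2,\dots,y^s\in D_0}\ \prod_{i=1}^r\binom s{n_i}^{-1/2},\qquad n_i=\#\{j:y_i^j=1\}.$$
Group the tuples by the number $J$ of entries that differ from a most frequent entry. Since $y^1\ne y^2$, we have $J\ge1$.

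*Tuples with $J\le s/2$.* Add the most frequent entry to all entries. This changes no binomial coefficient. Afterwards $n_i\le J$ and $\sum_in_i\ge Jr/3$. Since $\binom s{n_i}\ge(s/J)^{n_i}$, each term is at most $(s/J)^{-Jr/6}$.

The number of such tuples is at most $\binom sJ|D|^{J+1}\le(s/J)^{J(3+r/25)}$. Also $(s/J)^J\ge s$. So for large $r$, each value of $J$ contributes at most $s^{-r/10}$.

*Tuples with $J>s/2$.* At least $s^2/4$ pairs of entries differ, so $\sum_in_i(s-n_i)\ge rs^2/12$. Since $\binom sn\ge2^{n(s-n)/s}$, each term is at most $2^{-rs/24}$. There are at most $2^{rs/50}$ tuples, so together they contribute at most $2^{-rs/50}\le s^{-r/50}$.

The total is at most $s^{1-r/10}+s^{-r/50}\le s^{-r/60}$ for large $r$. ∎

**Proof: (Of Theorem 5.3)** The latent point is a function of the $s$ tags and of the integer sum of the $s$ codewords. Condition on the tags. Except with probability at most $2^sk^{-s/4}$, at least $\lceil s/2\rceil$ of them are full. The codewords in those slots are independent with law $\mu$.

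Change the law of the codewords with tag 1 from $\mu_0$ to $\mu_1$, one slot at a time. Convolving with a probability measure does not increase the norm. So Lemma C.2, with $s'=\lceil s/2\rceil+1\ge\sqrt{2s}$, bounds each change by $(s')^{-r/60}$ in total variation. Hence
$$\tau\le2^sk^{-s/4}+s\,(2s)^{-r/120}\le\tfrac12k^{-c\ln(2s)}.\qquad∎$$

**Proof: (Of Corollary 5.4)** The upper bounds are Theorem 4.1. For the lower bound, use Theorem 5.2, where $em/q\le20H$.

If $\lambda\le(40H)^{-2}$, it gives $n^*\ge(2/\lambda)^{q/2}$. Otherwise $\ln(2/\lambda)$ is bounded by a constant, and it gives $n^*\ge k^{1/3}$. For equal mixtures and any $m$, Theorem 5.3 applies, since documents can be simulated from latent points. ∎
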